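# Horizon-Free Attacks on Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Kumar and Abernethy showed that an attacker who never sees the learner's actions can hold Thompson sampling on a target arm up to a known horizon $T$ by corrupting $O(\log T)$ rounds. We show that this guarantee cannot be made uniform over time, and we find the exact order of the cost when it has to be. Consider Beta–Bernoulli Thompson sampling on a fixed instance with means in $(0,1)$ and corrupted rewards in $[0,1]$. Suppose the attacker does not see the current action and, for all large $t$, corrupts at most a small multiple of $t^{2/3}\log^{1/3}t$ of the first $t$ rounds. Then almost surely the regret is eventually at most twice the number of corrupted rounds plus $O(\log t)$. This holds even if the attacker sees the entire past. Conversely, with a large multiple of the same budget, an attacker who knows the target's mean and observes nothing can hold the algorithm on the target forever, with probability arbitrarily close to one. For two arms we also obtain a tight trade-off between the total corruption and the corruption of the target arm.

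## 1 Introduction

A bandit algorithm chooses its own data. A few false rewards can therefore do lasting harm, because an arm that looks bad stops receiving the pulls that would clear it. How long the harm lasts matters for systems that run with no planned end date.

Two adversaries are common in the literature. A *strong* adversary corrupts the reward after seeing the chosen arm, and it can control standard algorithms at logarithmic cost [Jun et al., 2018, Liu and Shroff, 2019, Rangi et al., 2022]. It needs no horizon, since it can simply report zero whenever a non-target arm is pulled. A *weak* adversary must commit before the arm is drawn, and several algorithms have been designed to withstand it [Lykouris et al., 2018, Gupta et al., 2019, Zimmert and Seldin, 2021, Jin and Zhou, 2026].

Xu et al. [2021] showed that the classical algorithms fail even against an adversary that observes none of their actions. For Thompson sampling with $K$ arms and a target of mean $\mu$, their Theorem 4 gives an attack that corrupts only the first $O(2^K\log T/\mu^2)$ rounds. This suggests that the randomization in Thompson sampling offers little protection.

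That attack is tuned to $T$, however, and it is hard to renew. It works by pushing down all empirical means together, which is cheap only while the target has few samples. We ask what it costs for a single attack to succeed at all large horizons. Against a deterministic algorithm such as anytime UCB the cost remains logarithmic, because a weak adversary that sees the past can predict each action. We prove that against Thompson sampling the cost is

$$\Theta\big(t^{2/3}\log^{1/3}t\big)$$

corrupted rounds by time $t$. The lower bound holds for every weak adversary, and the upper bound is attained by an observation-free one.

Our results differ from the closest work in three ways.

First, the lower bound is polynomial. For Gaussian Thompson sampling and a strong adversary with unbounded perturbations, Zuo [2024] proves a lower bound of order $\sqrt{\log T}$ on the total perturbation and nearly matches it uniformly over time. We know of no earlier super-logarithmic lower bound for attacking Thompson sampling in our setting.

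Second, the algorithm is unmodified and the corruption may have either sign. Xu et al. [2024] obtain robustness by altering the posterior. Feng et al. [2020] show that Thompson sampling tolerates arms that inflate their own rewards, a model in which the best arm is never suppressed.

Third, our guarantee is almost sure and asymptotic. The robust algorithms above have finite-time guarantees of a kind that the attack of Xu et al. [2021] rules out for Thompson sampling.

The lower bound uses a mixture of likelihood ratios, in the tradition of Robbins [1970]. Jin and Zhou [2026] use a closely related reweighted mixture as a potential to bound the effect of corruption on an algorithm they design for that purpose. Our attack builds on the idea of Xu et al. [2021] that corrupting the target lets the attacker feed samples to the other arms.

## 2 Preliminaries

There are $K\ge2$ arms with Bernoulli rewards and fixed means $\mu_i\in(0,1)$. Ties are allowed. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $n_i^t$ be the number of pulls of arm $i$ in the first $t$ rounds, let $S_i^t$ be the total reward it reported, and let $\bar\mu_i^t=S_i^t/n_i^t$. Round $t=1,2,\dots$ proceeds as follows.

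1. The environment draws a reward vector $r^t\in\{0,1\}^K$, independently of the past.
2. The adversary replaces it by $\hat r^t\in[0,1]^K$.
3. Using fresh randomness, Thompson sampling draws independent samples $\theta_i^t\sim\mathrm{Beta}(S_i^{t-1}+1,\ n_i^{t-1}-S_i^{t-1}+1)$.
4. It pulls $I^t=\arg\max_i\theta_i^t$ and receives $\hat r^t_{I^t}$.

The regret is $R(t)=\sum_i\Delta_in_i^t$.

**Definition 1** (Adversaries). *A weak adversary may use the instance, all earlier rounds, the vector $r^t$ and its own randomness. An observation-free adversary decides before round 1 which rewards it will overwrite, and with what values.*

**Definition 2** (Corruption levels). *$C(t)$ is the number of rounds $s\le t$ with $\hat r^s\ne r^s$. $C_{\rm sub}(t)$ is the number of these rounds in which the reward of some suboptimal arm is changed.*

**Definition 3** (Capture). *The adversary captures the algorithm if the target arm is pulled in all but $o(t)$ of the first $t$ rounds, as $t\to\infty$.*

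Our budget conditions apply only for large $t$. In both the lower and the upper bound, the adversary may therefore spend any finite amount at the start.

## 3 Horizon-Free Attack

Let $\mu$ be the mean of the target arm, and let $\sigma=\sqrt{\mu(1-\mu)}$. The attack has an exponent $\gamma\in[2/3,1)$ and a starting index $k_0$. The cheapest choice of exponent is $\gamma=2/3$. Define

$$t_k=\lfloor4^{k/\gamma}\rfloor,\qquad m_k=4^kk^{1/3},\qquad a_k=\sigma2^{-k}k^{1/3},\qquad u_k=a_kt_k,\qquad H=40/\sigma .$$

Put $x_{k_0}=k_0^{1/8}u_{k_0}$, and $x_k=Hu_{k-1}$ for $k>k_0$. A *coin* is an independent Bernoulli$(\mu)$ variable.

After a warm-up, the attack runs one short burst after each time $t_k$. A burst has three phases. The first lowers the target's empirical mean to about $\mu+a_k$. The second gives each other arm about $m_k$ new samples and leaves its empirical mean a little below the target's. The third raises the target again, far enough that the other arms, whose posteriors are now narrower, stay unplayed until the next burst.

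---

**Algorithm 1:** Horizon-Free Attack

**Parameters:** target arm and its mean $\mu$, exponent $\gamma$, starting index $k_0$.

**Warm-up.** In rounds $1,\dots,t_{k_0}$, give the target independent Bernoulli$(\mu+k_0^{1/8}a_{k_0})$ rewards and give the other arms coins.

**For** $k=k_0,k_0+1,\dots$, starting in round $t_k+1$:

- **Phase 1.** For $\lceil(x_k-u_k)/\mu\rceil$ rounds, give the target $0$ and the other arms coins.
- **Phase 2.** Each non-target arm $i$ takes one *turn*. It gets $1$ for $\lceil\mu m_k\rceil$ rounds, and then $0$ for $\lceil(1-\mu)m_k\rceil+\lceil2^ke^{k/2}\rceil$ rounds. Meanwhile the target is left uncorrupted and the remaining arms get coins.
- **Phase 3.** For $\lceil(H-1)u_k/(1-\mu)\rceil$ rounds, give the target $1$ and the other arms coins.
- Apply no further corruption through round $t_{k+1}$.

---

The attack is observation-free, and every reward it writes is $0$ or $1$. We call the rounds of the warm-up and of the bursts *attack rounds*.

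## 4 Robustness of Thompson Sampling

Our main result is that Thompson sampling eventually escapes every substantially cheaper attack.

**Theorem 1.** *Fix an instance and $\beta\in(0,1)$. There is $b>0$, depending only on the means and on $\beta$, such that the following holds for every weak adversary. Almost surely on the event that*

$$C(t)\le t^\beta\quad\text{and}\quad C(t)\,C_{\rm sub}(t)^2\le b\,t^2\log t\qquad\text{for all large }t,\tag{1}$$

*Thompson sampling satisfies*

$$R(t)\le 2C(t)+\sum_{i:\Delta_i>0}\frac{20\log t}{\Delta_i}\qquad\text{for all large }t.$$

The proof is in Appendix A.2, and the intuition is as follows. Suppose a suboptimal arm has taken most of the first $t$ pulls. The adversary can move its empirical mean by about $C_{\rm sub}(t)/t$. The optimal arm can look bad only while it has $O(C(t)+\log t)$ samples, so its posterior stays wide. Condition (1) says that the leading arm can be moved by only a small multiple of $\sqrt{\log t}$ such widths. The optimal arm therefore competes against a nearly fixed threshold.

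Against a fixed threshold, a corrupted round and a clean round reach the optimal arm with the same probability. We construct a potential that, in expectation and up to small powers of $t$, rises by at most one in a corrupted round and falls by one in a clean round. This is true even when the optimal arm is rarely pulled. Clean rounds are far more numerous, so the optimal arm recovers.

The case $C_{\rm sub}=0$ is worth stating separately. An adversary that corrupts only optimal arms cannot capture the algorithm for a suboptimal target with budget $t^\beta$, for any $\beta<1$. With two arms and such a budget, a lasting attack must corrupt the arm that it wants to promote.

## 5 Attack on Thompson Sampling

Algorithm 1 shows that Theorem 1 is tight.

**Theorem 2.** *Fix an instance, a target arm and $\gamma\in[2/3,1)$. There is a constant $B=B(K,\mu,\gamma)$ such that, for every $\delta>0$ and all sufficiently large $k_0$, Algorithm 1 has the following properties.*

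1. *For all large $t$, at most $Bt^{\gamma}\log^{1/3}t$ of the first $t$ rounds are attack rounds, and the target's reward is overwritten in at most $Bt^{1-\gamma/2}\log^{1/3}t$ of them.*
2. *With probability at least $1-\delta$, Thompson sampling pulls the target in every round that is not an attack round.*

The proof is in Appendix A.3. The main difficulty is that the attacker must position each arm precisely without knowing when it is pulled. The block of zeros in Phase 2 achieves this. As the arm sinks, it is pulled less often, so it stops at a level determined by the length of the block. Errors in that level therefore do not accumulate from burst to burst.

Take $\beta=3/4$ in Theorem 1, use $C_{\rm sub}\le C$, and take $\gamma=2/3$ in Theorem 2. This gives the threshold.

**Corollary 3.** *For every instance and suboptimal target there are constants $0<b_0<b_1$ with the following properties.*

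1. *A weak adversary with $C(t)\le b_0t^{2/3}\log^{1/3}t$ for all large $t$ captures Thompson sampling with probability zero.*
2. *For every $\delta>0$, some observation-free adversary with $C(t)\le b_1t^{2/3}\log^{1/3}t$ for all large $t$ captures it with probability at least $1-\delta$.*

With two arms and a suboptimal target, Theorem 2 gives $C(t)C_{\rm sub}(t)^2\le B^3t^2\log t$ for every $\gamma\in[2/3,1)$. The product condition in (1) is thus tight, up to its constant, over this whole range.

These results are asymptotic. We do not bound the random time at which the conclusion of Theorem 1 begins to hold, and our proof of Theorem 2 needs a very large $k_0$. We also leave open the gap between $b_0$ and $b_1$.

# A Appendix

## A.1 Tools

Besides standard concentration inequalities, we use three published results.

- **Almost supermartingales** [Robbins and Siegmund, 1971]. Let $V_t,\xi_t,\zeta_t\ge0$ be adapted to $(\mathcal G_t)$, with $\mathbb E[V_{t+1}\mid\mathcal G_t]\le V_t+\xi_t-\zeta_t$. Almost surely on $\{\sum\xi_t<\infty\}$, the sequence $V_t$ has a finite limit and $\sum\zeta_t<\infty$.
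- **Conditional Borel–Cantelli** [Freedman, 1973]. If $Y_t\in[0,1]$ is $\mathcal G_{t+1}$-measurable, then almost surely $\sum Y_t$ and $\sum\mathbb E[Y_t\mid\mathcal G_t]$ converge or diverge together.
- **Worst-case regret** [Agrawal and Goyal, 2017]. On every uncorrupted Bernoulli instance, Thompson sampling has $\mathbb E R(\tau)=O(\sqrt{K\tau\log\tau})$, with an absolute constant.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. Recall that $2(x-y)^2\le \mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. For an arm with count $n$, real total $S\in[0,n]$ and empirical mean $\bar\mu$, define its *depth* below $y$ by

$$D(y)=n\,\mathrm{kl}(\bar\mu,y)\ \text{ if }S<ny,\qquad D(y)=0\ \text{ otherwise.}$$

**Lemma 4.** *Let $\theta\sim\mathrm{Beta}(S+1,n-S+1)$. For all $y\in(0,1)$, $\Pr\{\theta>y\}\le e^{-D(y)}$. For each $\kappa\in(0,1/2)$ there is $c=c(\kappa)$ such that, for $y,y'\in[\kappa,1-\kappa]$,*

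$$\Pr\{\theta>y\}\ge e^{-D(y)-c\sqrt{D(y)}-c},\qquad \big|\sqrt{D(y)}-\sqrt{D(y')}\big|\le c\sqrt n\,|y-y'|.$$

*The symmetric statements hold for the lower tail. In particular,*

$$\Pr\{|\theta-\bar\mu|>d\}\le2e^{-2nd^2}.\tag{2}$$

*Proof.* The case $n=0$ is immediate. Otherwise the density is $f(x)=f(\bar\mu)e^{-n\,\mathrm{kl}(\bar\mu,x)}$, which is log-concave. For $y>\bar\mu$ and $h\ge0$ this gives $f(y+h)\le e^{-D(y)}f(\bar\mu+h)$. Integrating over $h$ proves the upper bound.

The law of $\theta$ increases stochastically with $S$, so for the lower bound we may assume $\bar\mu\le y$. The variance of $\theta$ is at most $1/(4n)$, so Chebyshev's inequality gives $f(\bar\mu)\ge3\sqrt n/8$. We have $\partial_x\mathrm{kl}(\bar\mu,x)=(x-\bar\mu)/(x(1-x))$. Hence, for $x\in[y,\,y+\kappa/(2\sqrt n)]$,

$$n\,\mathrm{kl}(\bar\mu,x)\le D(y)+O\big(\sqrt n(y-\bar\mu)+1\big)\le D(y)+O\big(\sqrt{D(y)}+1\big).$$

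Integrating $f$ over this interval proves the lower bound.

Finally, the same derivative formula and Pinsker's inequality give $0\le\partial_y\sqrt{\mathrm{kl}(\bar\mu,y)}\le1/(y(1-y))$ for $y>\bar\mu$. This proves the Lipschitz bound. $\square$

## A.2 Proof for Theorem 1

Let arm 1 be optimal, and put $W_t=\max_{j\ne1}\theta_j^t$. We first show that arm 1 cannot be held below a nearly fixed threshold.

**Lemma 5.** *Let $0<\lambda<\mu_1$ and $\beta\in(0,1)$. There is $\eta=\eta(\lambda,\beta)>0$ such that, for every weak adversary, almost surely there is no nonnegative sequence $d_t\to0$ for which all of the following hold:*

1. *$C(t)+n_1^t=O(t^\beta)$;*
2. *$n_1^{t-1}d_t^2\le\eta\log t$ and $W_t\ge\lambda-d_t$ for all large $t$;*
3. *$\sum_{t:\,W_t\le\lambda+d_t}1/t=\infty$.*

*The sequence $d_t$ may depend on the whole outcome.*

*Proof.* **The potential.** Let $v=\lambda(1-\lambda)$. For a state $(n,S)$ of arm 1 and $h\in[0,\lambda)$, define

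$$\ell_{n,S}(h)=\Big(1-\frac h\lambda\Big)^{S}\Big(1+\frac h{1-\lambda}\Big)^{n-S},$$

$$\Phi(n,S)=\int_{v/(n+1)}^{\lambda}\frac{\ell_{n,S}(h)}{h^2}\,dh,\qquad G(n,S)=\frac1v\int_{v/(n+1)}^{\lambda}\frac{\ell_{n,S}(h)}{h}\,dh.$$

Here $\ell_{n,S}(h)$ is the likelihood ratio of mean $\lambda-h$ to mean $\lambda$. By the weighted AM–GM inequality, a new reward $r\in[0,1]$ multiplies it by at most

$$r\Big(1-\frac h\lambda\Big)+(1-r)\Big(1+\frac h{1-\lambda}\Big)=1-\frac{h(r-\lambda)}v.$$

The pull also adds $[v/(n+2),v/(n+1)]$ to the range of integration. On this interval $\ell_{n+1,S+r}\le(1+\lambda/(n+1))^{n+1}\le e$, and $h^{-2}$ has integral $1/v$. Therefore

$$\Phi(n+1,S+r)\le\Phi(n,S)-(r-\lambda)G(n,S)+e/v.\tag{3}$$

Let $D=D(\lambda)$. The supremum of $\ell_{n,S}$ is $e^D$, so

$$G\le v^{-1}e^D\log\frac{n+1}{1-\lambda}.\tag{4}$$

Now suppose $D\ge2$, and put $h^*=\lambda-S/n$. The function $\log\ell_{n,S}$ is concave. It equals $0$ at $0$ and tends to $D$ at $h^*$. It is therefore at least $D-1$ on $[(1-1/D)h^*,h^*)$. This interval lies in the range of integration, because $D\le n(h^*)^2/v\le nh^*/(1-\lambda)$. Hence

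$$\Phi\ge vG\ge e^{D-1}/D\qquad\text{when }D\ge2.\tag{5}$$

**The drift.** Write $\Phi_t,G_t,D_t$ for the values at the start of round $t$. Let $\mathcal G_t$ be generated by the first $t-1$ rounds and $W_t$. Put

$$p_t=\Pr\{I^t=1\mid\mathcal G_t\},\qquad c_t=\Pr\{\hat r^t\ne r^t\mid\mathcal G_t\}.$$

Because the adversary is weak, the event $\{I^t=1\}=\{\theta_1^t>W_t\}$ is independent of $(r^t,\hat r^t)$ given $\mathcal G_t$. Also $\mathbb E[\hat r_1^t\mid\mathcal G_t]\ge\mu_1-c_t$. So (3) gives

$$\mathbb E[\Phi_{t+1}\mid\mathcal G_t]\le\Phi_t+p_t(G_tc_t+e/v)-(\mu_1-\lambda)p_tG_t.\tag{6}$$

Set $\epsilon=(1-\beta)/3$, and call round $t$ *deep* if $D_t>4\log t$. Fix an integer $s\ge1$. For $t\ge s$, let $A_t$ be the indicator that arm 1 was pulled in no deep round among $s,\dots,t-1$. Let $A_t'=A_t\mathbb 1\{t\text{ is not deep}\}$. Define

$$V_t=t^{\epsilon-1}A_t\Phi_t,\qquad \xi_t=t^{\epsilon-1}A_t'\,p_t(G_tc_t+e/v),\qquad \zeta_t=t^{\epsilon-1}A_t'(\mu_1-\lambda)p_tG_t.$$

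In a deep round, either $\Phi$ does not change or $A_{t+1}=0$, so $V_{t+1}\le V_t$. Together with (6), this shows $\mathbb E[V_{t+1}\mid\mathcal G_t]\le V_t+\xi_t-\zeta_t$.

Discard the null sets of the Robbins–Siegmund theorem for all $s$. Also discard those of the conditional Borel–Cantelli lemma for the three sequences

$$\mathbb 1\{I^t=1,\ t\text{ deep}\},\qquad t^{-\beta-\epsilon}\mathbb 1\{I^t=1\},\qquad t^{-\beta-\epsilon}\mathbb 1\{\hat r^t\ne r^t\}.$$

None of these null sets involves $d_t$.

**The contradiction.** Take $c$ from Lemma 4 for an interval with $\lambda$ in its interior, and choose $\eta$ so that $c\sqrt\eta=\epsilon/10$. Suppose conditions 1–3 hold at a remaining outcome.

For large $t$, replacing $\lambda$ by $\lambda\pm d_t$ changes the square root of the depth by at most $(\epsilon/10)\sqrt{\log t}$. In a deep round this gives $p_t\le t^{-3}$. So arm 1 is pulled in only finitely many deep rounds, and we can choose $s$ such that $A_t=1$ for all $t\ge s$.

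In a round that is not deep, the same replacement changes the depth by at most $(\epsilon/2)\log t$. By (5), $1+G_t=\Omega(e^{D_t}/(1+D_t))$. Lemma 4 and (4) now give, for all large $t$ that are not deep,

$$p_tG_t\le t^{\epsilon},\qquad\text{and}\qquad p_t(1+G_t)\ge t^{-\epsilon}\ \text{ if }W_t\le\lambda+d_t.\tag{7}$$

Condition 1 and the conditional Borel–Cantelli lemma give $\sum t^{-\beta-\epsilon}(c_t+p_t)<\infty$. Since $2\epsilon-1=-\beta-\epsilon$, the first bound in (7) yields $\sum\xi_t<\infty$. Hence $\Phi_t=O(t^{1-\epsilon})$ and $\sum\zeta_t<\infty$.

By (5), the bound on $\Phi_t$ implies that only finitely many rounds are deep. Consequently

$$\sum_t t^{\epsilon-1}p_t(1+G_t)<\infty.$$

By the second bound in (7) and condition 3, this sum is infinite, a contradiction. $\square$

*Proof of Theorem 1.* We may assume that the means are not all equal. Let $g$ be the smallest positive difference between two means. Let $C_i(t)$ count the rounds up to $t$ in which arm $i$ was pulled and its reward was changed. Then $\sum_iC_i\le C$, and $C_i\le C_{\rm sub}$ for suboptimal $i$.

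The choice $I^t$ is independent of $r^t$ given the past. So the uncorrupted rewards at the successive pulls of an arm form an initial segment of an i.i.d. sequence. Apply Hoeffding's inequality with a union bound over counts $n\le t$, then (2) and the Borel–Cantelli lemma. Almost surely, for all large $t$ and all $i$ with $n_i^{t-1}\ge1$,

$$|\theta_i^t-\mu_i|\le\frac{C_i(t)}{n_i^{t-1}}+3\sqrt{\frac{\log t}{n_i^{t-1}}}.\tag{8}$$

Fix an outcome at which (1) and (8) hold, and at which the conclusion of Lemma 5 holds for every suboptimal mean $\lambda$.

**The leading mean stabilizes.** Let $J_k=(2^k,2^{k+1}]$ and $N_k=A\,(C(2^{k+1})+k)$. Choose the constant $A=A(g)$ so that, on $J_k$, the right side of (8) is less than $g/2$ for counts of at least $N_k$. Note that $N_k=O(2^{\beta k})$.

For large $k$, let $\lambda_k$ be the largest mean of an arm with $n_i^{2^k}\ge N_k$. During $J_k$, an arm with mean below $\lambda_k$ can be pulled only while its count is below $N_k$. So some arm with mean at least $\lambda_k$ receives at least $2^k/(2K)\ge N_{k+1}$ pulls in $J_k$. The mean of this arm is at most $\lambda_{k+1}$.

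Thus $\lambda_k$ is eventually nondecreasing, and hence eventually equal to some mean $\lambda$. For all large $k$:

- **(a)** some arm of mean $\lambda$ has at least $q_k=2^k/(4K)$ pulls at the start of $J_k$;
- **(b)** every arm of mean above $\lambda$ has fewer than $N_{k+1}$ pulls at the end of $J_k$.

**The leading mean is optimal.** Suppose $\lambda<\mu_1$. For $t\in J_k$, set

$$d_t=\frac{C_{\rm sub}(2^{k+1})}{q_k}+3\sqrt{\frac{k+1}{q_k}}.$$

Then $d_t\to0$. By (8), any suboptimal arm with count at least $q_k$ has its sample within $d_t$ of its mean. So (a) gives $W_t\ge\lambda-d_t$.

If $W_t>\lambda+d_t$, then the pulled arm has either mean above $\lambda$ or count below $q_k$. This happens in at most $KN_{k+1}+K(q_k+1)\le2^k/2$ rounds of $J_k$. Condition 3 of Lemma 5 follows.

Condition 1 follows from (b) and (1). The same two facts give, for $t\in J_k$,

$$n_1^{t-1}d_t^2\le\frac{32K^2A\;C(2^{k+2})\,C_{\rm sub}(2^{k+2})^2}{4^k}+o(k)\le\big(512K^2Ab+o(1)\big)\log t.$$

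Choose $b$ so that $600K^2Ab\le\eta(\mu_i,\beta)$ for every suboptimal $i$. Then condition 2 also holds, which contradicts Lemma 5. So $\lambda=\mu^*$.

**The regret.** By (a) and (8), $\max_j\theta_j^s\ge\mu^*-o(1)$. Suppose a suboptimal arm $i$ is pulled in a large round $s$, with count $n=n_i^{s-1}\ge1$. Then (8) gives

$$\tfrac34\Delta_in\le C_i(s)+3\sqrt{n\log s}\le C_i(s)+\tfrac14\Delta_in+\frac{9\log s}{\Delta_i}.$$

Applied to the last pull of arm $i$ up to time $t$, this yields $\Delta_in_i^t\le2C_i(t)+18\log t/\Delta_i+O(1)$. Summing over $i$ proves the theorem. $\square$

## A.3 Proof for Theorem 2

Relabel the arms so that the target is arm $0$. In this section, asymptotic notation refers to $k\to\infty$, with constants depending only on $K,\mu,\gamma$. We drop time superscripts.

Let $X_i=S_i-\mu n_i$ be the *surplus* of arm $i$. Put

$$y_k=\mu+a_k,\qquad w_k=m_ka_k=\sigma\sqrt{km_k}=\sigma2^kk^{2/3}.$$

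We will use $m_ka_k^2=\sigma^2k$ and $u_k\le m_k$. Also, $t_{k+1}/t_k$ has a limit in $(4,8]$, and $u_{k+1}/u_k$ has a limit in $(2,4]$. In particular, $t_k/m_k$ and $t_ka_k^2=u_k^2/t_k$ grow exponentially.

The *score* of an arm $i\ne0$ for burst $k$ is

$$z_i=\frac{\sqrt{n_i}\,(y_k-\bar\mu_i)}{\sigma\sqrt k}=\frac{n_ia_k-X_i}{\sigma\sqrt{kn_i}}.$$

The state after round $t_k$ is *ready for burst $k$* if

$$|X_0-x_k|\le\frac{u_k}k,\qquad\text{and for all }i\neq0,\qquad \frac{m_k}k\le n_i\le\frac{m_k}2,\quad k^{-1/4}\le z_i\le\frac23.$$

We use Chernoff's bound in the following form. Suppose that, as long as some condition on the history holds, each of $L$ rounds pulls a given arm with conditional probability at least $q$. Then the probability that the condition holds throughout and the arm receives fewer than $qL/2$ pulls is at most $e^{-qL/8}$.

**Lemma 6.** *With probability $1-o(1)$ as $k_0\to\infty$, the warm-up ends in a state ready for burst $k_0$.*

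*Proof.* Write $k=k_0$, $\alpha=k^{1/8}a_k$ and $\tau=\lfloor m_k/4\rfloor$. During the warm-up the learner faces a Bernoulli instance in which the target has mean $\mu+\alpha$ and the other arms have mean $\mu$. Each of the following events has probability $1-o(1)$.

1. For every arm and every $n\le t_k$, the centered sum of its first $n$ warm-up rewards has absolute value at most $k^{1/8}\sqrt n$. Indeed, Hoeffding's maximal inequality bounds the failure probability on each of the $O(k)$ dyadic ranges of $n$ by $2e^{-k^{1/4}}$.
2. The target receives at least half of the first $\tau$ pulls. By the worst-case regret bound, the expected number of other pulls is $O(\sqrt{\tau\log\tau}/\alpha)=O(\tau k^{-1/8})$.
3. Every warm-up sample of an arm with count at least $\tau/2$ lies within $\alpha/4$ of that arm's empirical mean. This follows from (2), since $\tau\alpha^2=\Theta(k^{5/4})$.

On event 1, an arm with count at least $\tau/2$ has empirical mean within $o(\alpha)$ of its warm-up mean. So on all three events, no non-target arm with such a count is pulled after round $\tau$. Thus $n_i\le m_k/4$ for $i\ne0$, and

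$$X_0=\alpha\,(t_k-O(m_k))+O(k^{1/8}\sqrt{t_k})=x_k+o(u_k/k).$$

For a lower bound on $n_i$, consider a round in which $n_i\le m_kk^{-1/3}$ and the bounds of event 1 hold at the current counts. The depth of arm $i$ below $\mu+\alpha$ is $O(n_i\alpha^2+k^{1/4})=o(k)$. For every other arm, the corresponding depth above $\mu+\alpha$ is $O(k^{1/4})$. By Lemma 4 and the independence of the samples, arm $i$ is pulled with probability at least $e^{-o(k)}$.

Since $t_k/m_k$ grows exponentially, Chernoff's bound shows that the warm-up ends with $n_i>m_kk^{-1/3}$ with probability $1-o(1)$. Finally, event 1 gives $z_i=\sqrt{n_i/m_k}+O(k^{-3/8})$, which lies in $[k^{-1/4},2/3]$. $\square$

**Lemma 7.** *Condition on any history that is ready for burst $k$. With probability $1-O(k^{-2})$, only the target is pulled from the end of the burst through round $t_{k+1}$, and the resulting state is ready for burst $k+1$.*

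*Proof.* We have $u_k\le x_k\le ku_k$. So Phases 1 and 3 last $O(ku_k)$ rounds, and the burst lasts $O(km_k)$ rounds. In particular it ends before $t_{k+1}$, and $n_0=t_k(1+o(1/k))$ throughout it.

**Pull probabilities.** Call the target *high* if $X_0\ge u_k-2u_k/k$, and *parked* if $|X_0-u_k|\le2u_k/k$. Call an arm $i\ne0$ *asleep* if $n_i\le2m_k$ and $z_i\ge k^{-1/4}/2$.

Let $y^\pm=y_k\pm4a_k/k$. By (2), except with probability $e^{-k^2}$, the sample of a high target is at least $y^-$, and the sample of a parked target lies in $[y^-,y^+]$. When $n_i\le2m_k$, replacing $y_k$ by $y^\pm$ changes the score of arm $i$ by $O(1/k)$. So (2) also shows that the sample of an asleep arm exceeds $y^-$ with probability $e^{-\Omega(\sqrt k)}$. We obtain two estimates.

- **(P1)** If the target is high, the probability that an asleep arm is pulled is $e^{-\Omega(\sqrt k)}$.
- **(P2)** Suppose the target is parked, all non-target arms other than $i$ are asleep, $n_i\le2m_k$ and $z_i\le2$. Then arm $i$ is pulled with probability $\exp(-k\max(z_i,0)^2/2+o(k))$.

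To verify (P2), note that this probability lies between $\frac12\Pr\{\theta_i>y^+\}$ and $\Pr\{\theta_i>y^-\}+e^{-k^2}$. If $\bar\mu_i<y^\pm$, then $y^\pm-\bar\mu_i=o(1)$, because $n_i\ge m_k/k$ and $z_i\le2$. In that case $\mathrm{kl}(\bar\mu_i,y^\pm)=(1+o(1))(y^\pm-\bar\mu_i)^2/(2\sigma^2)$. Thus in all cases $D(y^\pm)=k\max(z_i,0)^2/2+o(k)$, and Lemma 4 applies.

**Good events.** Call a round of the burst a *leak* if the target is high and an asleep arm is pulled. Each of the following events has probability $1-O(k^{-2})$.

- **(E1)** Every sample in the burst is within $ka_k/2$ of its arm's empirical mean. This follows from (2), since all counts are at least $m_k/k$.
- **(E2)** There are at most $m_k/k^4$ leaks, and at most $u_k/k^4$ of them occur in Phases 1 and 3. This follows from (P1) and Markov's inequality.
- **(E3)** For each $i\ne0$, the centered partial sums of the first $\lfloor m_k/k^4\rfloor$ coins it collects in the burst are at most $\sqrt{m_k}/k$ in absolute value. The centered partial sums of the rewards collected from the target in Phase 2 and between the burst and $t_{k+1}$ are at most $u_k/k^2$ in absolute value. Both bounds follow from Kolmogorov's maximal inequality.

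**The invariant.** We show by induction on the rounds that the following holds.

> **(I)** The target is high throughout the burst and parked throughout Phase 2. Each non-target arm is asleep outside its own turn.

As long as (I) holds, every pull of a non-target arm outside its turn is a leak. By (E2) and (E3), Phase 1 then lowers $X_0$ monotonically to within $u_k/k+O(u_k/k^4)$ of $u_k$. Phase 2 moves it by at most $u_k/k^2$. Phase 3 raises it monotonically, and ends with

$$|X_0-Hu_k|\le u_k/k+O(u_k/k^2).\tag{9}$$

Next consider an arm $i\ne0$, either in the stretch before its turn or in the stretch after it. By (E2) and (E3), its count changes by at most $m_k/k^4$ and its surplus by at most $2\sqrt{m_k}/k$. Since $n_i\ge m_k/k$, a bounded score changes by only $O(1/k)$.

It therefore suffices to show that the turn of arm $i$ ends with

$$0.95\le z_i\le1.1,\qquad 1-o(1)\le n_i/m_k\le3/2+o(1).\tag{10}$$

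The probability estimates below are applied only up to the first failure of (I). Their total failure probability is $O(k^{-2})$.

The turn starts with $0<z_i\le0.7$ and $n_i\le(1/2+o(1))m_k$, so $|X_i|\le w_k$. It lasts $(1+o(1))m_k$ rounds, which gives the upper bound on $n_i$ in (10). If $X_i\ge4kw_k$, then $\bar\mu_i\ge\mu+2ka_k$, while every other empirical mean is at most $\mu+2a_k$. Hence, on (E1),

$$\text{arm }i\text{ is pulled in every round of its turn that starts with }X_i\ge4kw_k.\tag{11}$$

**The block of ones.** A reward of $1$ does not increase $\max(z_i,0)$. By (P2), each round of this block pulls arm $i$ with probability at least $e^{-k/4}$. By Chernoff's bound, the first $\lceil2^ke^{k/3}\rceil$ rounds contain at least $2^ke^{k/12}/2$ pulls. This is much larger than $kw_k$, so by (11) the arm is pulled in all the remaining rounds of the block. The block ends with

$$X_i=\mu(1-\mu)m_k+O(2^ke^{k/3}).$$

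**The block of zeros.** Put $L=\lceil(1-\mu)m_k\rceil$ and $f=\lceil2^ke^{0.4k}\rceil$. After $j$ pulls in this block,

$$X_i=\mu(L-j)+O(2^ke^{k/3}).$$

By (11), the arm is pulled in each of the first $L-f$ rounds, and its score is then still negative. This gives the lower bound on $n_i$ in (10). After $L+f$ rounds we must have $X_i<4kw_k$. Otherwise the arm would have been pulled in all of them, and $X_i$ would be negative.

From that point, $O(kw_k)$ further pulls suffice to make $X_i\le-2w_k$, which implies $z_i>1$. While $z_i\le0.95$, (P2) gives a pull probability of at least $e^{-0.46k}$. At least $2^ke^{k/2}/2$ rounds remain, and $2^ke^{0.04k}$ is much larger than $kw_k$. So by Chernoff's bound the score passes $0.95$. Further zeros only increase a positive score.

For the upper bound on the score, consider the rounds after the first $L-f$. There are at most $2\cdot2^ke^{k/2}$ of them. In these rounds a pull raises $\max(z_i,0)$ by $O(1/w_k)$. To exceed $1.1$, the arm therefore needs $\Omega(w_k)$ pulls made at scores in $[1.05,1.1]$. At such scores, (P2) bounds the pull probability by $e^{-0.55k}$. The expected number of these pulls is $O(2^ke^{-0.05k})$, so by Markov's inequality the score exceeds $1.1$ with probability $O(e^{-0.05k})$.

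This proves (10) and completes the induction.

**After the burst.** Every arm now has count at least $m_k/2$. Every non-target arm has empirical mean at most $y_k\le\mu+a_k/(2\sigma)$. By (E3), the bound (9) continues to hold through round $t_{k+1}$. So in this period

$$\bar\mu_0\ge\mu+(H-1)u_k/t_{k+1}\ge\mu+4.9\,a_k/\sigma.$$

The first non-target pull in the period would therefore require some sample to differ from its arm's empirical mean by more than $2a_k/\sigma$. By (2), this has probability at most $2Kt_{k+1}e^{-4k}=O(k^{-2})$.

It remains to check readiness. Since $x_{k+1}=Hu_k$ and $u_{k+1}\ge2u_k$, the bound (9) gives $|X_0-x_{k+1}|\le u_{k+1}/(k+1)$. For $i\ne0$, (10) gives

$$1/4-o(1)\le n_i/m_{k+1}\le3/8+o(1).$$

Finally, $y_k-y_{k+1}=(1/2+o(1))a_k$. So the score of arm $i$ for burst $k+1$ is

$$z_i-\tfrac12\sqrt{n_i/m_k}+o(1),$$

which by (10) lies in $[0.33,0.61]$. The state is ready for burst $k+1$. $\square$

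*Proof of Theorem 2.* By Lemmas 6 and 7, property 2 fails with probability at most $o(1)+\sum_{k\ge k_0}O(k^{-2})$. This is below $\delta$ for large $k_0$.

For $k>k_0$ we have $x_k=O(u_k)$. So burst $k$ has $O(m_k)$ rounds and overwrites the target's reward in $O(u_k)$ of them. Both sequences grow geometrically. For $t_k<t\le t_{k+1}$, the totals up to round $t$ are therefore

$$O(m_k)=O(t^\gamma\log^{1/3}t)\qquad\text{and}\qquad O(u_k)=O(t^{1-\gamma/2}\log^{1/3}t),$$

plus a fixed amount for the warm-up and the first burst. That amount is absorbed for large $t$, so $B$ does not depend on $k_0$ or $\delta$. This proves property 1. $\square$
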